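\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,right=3cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}

\title{The Sharp Support Threshold for Approximate Equilibria\\
in Games with Few Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider normal form games with $k$ players, $n$ strategies per player
and payoffs in $[0,1]$. Supports of size 2 always suffice for a
$(1-\frac1k)$-Nash equilibrium. For fixed $k$, Briest, Goldberg and
R\"oglin showed that any smaller error can require support
$\Omega((\log n)^{1/(k-1)})$, whereas sampling gives an upper bound of
$O(\log n)$ for constant error. We close this gap and find the leading
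constant. For all $k\ge2$ and $n\ge3$, the worst-case support size needed
to bring every regret below $1-\frac1k$ lies between
\[
 \frac{\log_2 n-2\log_2\log_2 n}{k-1}
 \qquad\text{and}\qquad
 \frac{\log_2 n-\log_2\log_2 n}{k-1}+5 .
\]
For each fixed $\gamma>0$, we give a deterministic polynomial-time
algorithm that uses supports of size at most
$(1+\gamma)\frac{\log_2 n}{k-1}+3$ and beats $1-\frac1k$ by a margin
depending only on $k$ and $\gamma$. Finally, for fixed $k$, fixed
$0<\epsilon<1-\frac1k$ and large $n$, we determine the worst-case support
size of $\epsilon$-Nash equilibria to within a factor of 3. Its order is
$(1-\epsilon)\epsilon^{-2}\log n$.
\end{abstract}

\section{Introduction}

Throughout, a game has $k\ge2$ players, each with the set of pure
strategies $[n]=\{1,\ldots,n\}$, where $n\ge3$. It is given by a table
listing a payoff $u_i(a)\in[0,1]$ for every player $i$ and every pure
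profile $a\in[n]^k$. In statements about algorithms the payoffs are
rational, and running time is measured in the bit size of this table.

A mixed profile $x=(x_1,\ldots,x_k)$ consists of one distribution on $[n]$
for each player. We write $u_i(x)$ for the expected payoff of player $i$
when the players randomise independently, and $x_{-i}$ for the strategies
of his opponents. His best-response payoff and his {\em regret} are
\[
 w_i(x)=\max_{a\in[n]}u_i(a,x_{-i}),\qquad r_i(x)=w_i(x)-u_i(x).
\]
The profile is an {\em $\epsilon$-Nash equilibrium} if $r_i(x)\le\epsilon$
for every $i$. The {\em support size} of $x_i$ is the number of pure
strategies it uses, and the {\em total support} of $x$ is the sum of the
$k$ support sizes. We write $\log$ for the logarithm to base 2, and
$H(q)=-q\log q-(1-q)\log(1-q)$ for the binary entropy.

We study two quantities. Let $s_k(n,\epsilon)$ be the least $s$ such that
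every game has an $\epsilon$-Nash equilibrium with all support sizes at
most $s$. Let $\tau_k(n)$ be the least $s$ such that every game has a
profile with all support sizes at most $s$ and all regrets strictly below
$1-\frac1k$. Thus $s_k(n,\epsilon)\ge\tau_k(n)$ whenever
$\epsilon<1-\frac1k$.

\subsection{Recent work}

For two players, Daskalakis, Mehta and Papadimitriou~\cite{DMP06} obtain
error $\frac12$ with supports of size 2. Feder, Nazerzadeh and
Saberi~\cite{FNS07}, strengthening a result of Alth\"ofer~\cite{A94}, show
that any smaller error can require logarithmic support.

Briest, Goldberg and R\"oglin~\cite{BGR08}, and independently H\'emon, de
Rougemont and Santha~\cite{HRS08}, identified $1-\frac1k$ as the
corresponding value for $k$ players. They proved that
$s_k(n,1-\frac1k)\le2$ and that, for fixed $k$,
\begin{equation}\label{eq:old}
 \tau_k(n)=\Omega\bigl((\log n)^{1/(k-1)}\bigr).
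\end{equation}
This is the theorem that we improve.\footnote{Theorem 3 of~\cite{BGR08} is
stated with $\epsilon=1-\frac1k$. Its proof, and the discussion preceding
it, concern $\epsilon<1-\frac1k$.}

Upper bounds come from sampling an exact equilibrium, as in Lipton,
Markakis and Mehta~\cite{LMM03}. The form due to Babichenko, Barman and
Peretz~\cite{BBP14} gives
$s_k(n,\epsilon)=O(\epsilon^{-2}\log(kn/\epsilon))$. For fixed $k\ge3$ and
$\frac12\le\epsilon<1-\frac1k$, we know of no earlier lower bound that
grows faster than $\sqrt{\log n}$. Nor do we know of an earlier
determination of the leading constant of $\tau_k(n)$, even for $k=2$.

Most later work concerns polynomial-time algorithms with unrestricted
supports. Guarantees include about $0.31$ for two players~\cite{LL26},
$\frac12+\delta$ for three players~\cite{LLD25}, and $1-1.58/k$ for large
$k$~\cite{TDF26}. Under the exponential time hypothesis for PPAD, no single
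error below 1 is achievable in polynomial time for every fixed number of
players~\cite{DLWZ26}. The algorithm in this paper does not improve those
error guarantees. Its purpose is to get below $1-\frac1k$ with supports
that are essentially as small as possible.

Our proofs connect $\tau_k(n)$ with a problem of Sch\"utte. A tournament
has {\em property $S_m$} if, for every set of $m$ vertices, some vertex
beats all of them. The smallest such tournament has $O(m^22^m)$ vertices by
Erd\H{o}s~\cite{E63}, and $\Omega(m2^m)$ vertices by Szekeres and
Szekeres~\cite{SS65}. These are still the best published
bounds (see~\cite{J26}). Anbalagan et al.~\cite{ANSV13} have used
domination in random tournaments to prove support lower bounds for
well-supported equilibria of two-player games.

\subsection{Our Results}

Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that for
all $k\ge2$ and $n\ge3$,
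\begin{equation}\label{eq:main}
 \frac{\log n-2\log\log n}{k-1}\;<\;\tau_k(n)\;\le\;
 \frac{\log n-\log\log n}{k-1}+5 .
\end{equation}
For every fixed $k$, this replaces the exponent $\frac1{k-1}$
in~\eqref{eq:old} by 1, and determines both the leading constant and the
order of the second term. Measured by total support, the threshold is
$(1+o(1))\log n$ for every fixed $k$.

The lower bound is a short construction from a tournament. Most of the work
goes into the upper bound, which shows that an arbitrary game that is hard
for small supports must contain a structure much like such a tournament. A
quantitative version of that argument is a deterministic polynomial-time
algorithm (Theorem~\ref{thm:alg}). For a fixed rational $0<\beta<\frac12$,
it achieves error
\[
 1-\frac{1}{k-\beta^2/12}
 \quad\text{with support sizes at most}\quad
 \frac{\log n}{(k-1)(1-H(\beta))}+3 .
\]

We then turn to the remaining values of $\epsilon$. For fixed $k$, fixed
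$0<\epsilon<1-\frac1k$ and all sufficiently large $n$,
Corollary~\ref{cor:all} determines $s_k(n,\epsilon)$ to within a factor of
3. In that range,
\[
 s_k(n,\epsilon)=\Theta\Bigl(\frac{1-\epsilon}{\epsilon^2}\,\log n\Bigr),
\]
where the implied constants depend on neither $k$ nor $\epsilon$.

\section{Details of Results}

\subsection{Solutions with Support below the Threshold}

As in~\cite{FNS07,BGR08}, we construct a game whose payoffs sum to 1 and in
which every player can earn 1 against opponents with small supports. The
following term is taken from~\cite{BGR08}.

\begin{definition}
A game is {\em winner-takes-all} if every pure profile pays 1 to exactly
one player and 0 to the rest.
\end{definition}

In~\cite{BGR08} each pure profile has an independently chosen winner.
Against supports of size $t$, a deviation must then pass $t^{k-1}$
independent tests. We choose the winner by pairwise comparisons, so that
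there are only $(k-1)t$ tests.

\begin{theorem}\label{thm:lower}
For all $k\ge2$ and $n\ge3$ there is a winner-takes-all game with the
following property. In every profile whose regrets are all below
$1-\frac1k$, some $k-1$ players have support sizes that sum to more than
$\log n-2\log\log n$. In particular,
\[
 \tau_k(n)>\frac{\log n-2\log\log n}{k-1}.
\]
\end{theorem}

\begin{proof}
Let $L=\log n$ and $m=\lfloor L-2\log L\rfloor$. We may assume $m\ge1$,
since otherwise the claim is trivial.

We first repeat the calculation of~\cite{E63}. We have $m\le L$,
$n2^{-m}\ge L^2$ and $m2^{-m}\le\frac12$. So a uniformly random tournament
on $[n]$ lacks property $S_m$ with probability at most
\[
 \binom nm(1-2^{-m})^{n-m}
 \le\exp\bigl(m\ln n-n2^{-m}+m2^{-m}\bigr)
 \le\exp\bigl(\tfrac12-(1-\ln2)L^2\bigr)<1,
\]
where the last step uses $n\ge3$. Fix a tournament on $[n]$ with property
$S_m$.

In the game, each player names a vertex. A player wins if his vertex beats
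the vertex of every opponent. At most one player can do so. If none does,
player 1 is declared the winner.

Let $x$ be a profile in which the support sizes of any $k-1$ players sum to
at most $m$. For each $i$, some vertex beats every vertex used by the
opponents of $i$, and so $w_i(x)=1$. The payoffs sum to 1, so some player
has $u_i(x)\le\frac1k$. That player has regret at least $1-\frac1k$.
\end{proof}

For $k=2$ this is essentially the known bound~\cite{FNS07,HRS08}.

\subsection{Solutions with Support at the Threshold}

We now prove the matching upper bound, which holds for arbitrary games.

\begin{definition}
The {\em welfare} of a profile $x$ is $U(x)=\sum_iu_i(x)$, and its
{\em total regret} is $R(x)=\sum_ir_i(x)$.
\end{definition}

Since $w_j(x)\le1$ for all $j$, every profile $x$ and every player $i$
satisfy
\begin{equation}\label{eq:R}
 R(x)\le k-1+w_i(x)-U(x).
\end{equation}

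The argument has three steps. Lemma~\ref{lem:balance} shows that it is
enough to reach $R<k-1$. By~\eqref{eq:R}, it is then enough to hold the
best-response payoff of a single player below the welfare.
Lemma~\ref{lem:perturb} reduces that task to a condition on pairs of
players. Lemma~\ref{lem:cover} meets the condition with small supports.

The first lemma is the best-response sweep of~\cite{DMP06,BGR08,HRS08},
with weights chosen according to the initial regrets. Weights of the same
form appear in the forward correction step of~\cite{TDF26}.

\begin{lemma}\label{lem:balance}
Any profile $x$ can be turned into a $\bigl(1-\frac1{1+R(x)}\bigr)$-Nash
equilibrium while adding at most one pure strategy to each support. For
rational data this takes polynomial time.
\end{lemma}

\begin{proof}
Put $\rho_j=r_j(x)$, $M_0=1$ and $M_j=1+\rho_1+\cdots+\rho_j$. Start with
$x^0=x$. For $j=1,\ldots,k$, let $b_j$ be a pure best response to
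$x^{j-1}_{-j}$, and obtain $x^j$ from $x^{j-1}$ by changing the strategy of
player $j$ to $(M_{j-1}x_j+\rho_jb_j)/M_j$.

For each $i$, the function $1-r_i$ is nonnegative. As a function of the
strategy of player $j$, it is a minimum of affine functions and hence
concave. If $i=j$, it equals 1 at $(b_j,x^{j-1}_{-j})$. Therefore
\[
 M_j\bigl(1-r_i(x^j)\bigr)\ge M_{j-1}\bigl(1-r_i(x^{j-1})\bigr)+
 \begin{cases}\rho_i&\text{if }j=i,\\0&\text{otherwise.}\end{cases}
\]
Summing over $j$ gives $M_k(1-r_i(x^k))\ge(1-\rho_i)+\rho_i=1$. Since
$M_k=1+R(x)$, the profile $x^k$ is as required.
\end{proof}

For the rest of this subsection, fix a pure profile $z$ of maximum welfare.
No payoff in the game exceeds $U(z)$, so no regret does either. Taking any
pure profile in which player 1 plays a best response, we see that
\begin{equation}\label{eq:pure}
 \text{some pure profile has total regret at most }(k-1)\,U(z).
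\end{equation}
For $i\ne j$, let $u_{ij}(a,b)$ be the payoff to player $i$ when he plays
$a$, player $j$ plays $b$, and all other players follow $z$. We extend
$u_{ij}$ bilinearly to mixed strategies. By the choice of $z$,
\begin{equation}\label{eq:pair}
 u_{ij}(a,b)+u_{ji}(b,a)\le U(z).
\end{equation}

In the next lemma, the opponents of player $i$ occasionally leave $z$. An
opponent who leaves alone earns almost 1, so the welfare drops appreciably
below 1 only when two of them leave together. This is a second-order
effect, whereas the harm done to player $i$ is of first order.

\begin{lemma}\label{lem:perturb}
Let $0<\beta<\frac12$ and $\sigma=\beta^2/12$. Suppose that
$U(z)\ge1-\sigma$, and put
\begin{equation}\label{eq:A}
 A_j=\{a\in[n]: u_j(a,z_{-j})\ge1-4\sigma\}\qquad(j=1,\ldots,k).
\end{equation}
Suppose that there are a player $i$ and distributions $x_j$ on $A_j$, for
$j\ne i$, such that
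\begin{equation}\label{eq:hyp}
 \frac1{k-1}\sum_{j\ne i}u_{ij}(a,x_j)\le1-\beta+\sigma
 \qquad\text{for all }a\in A_i .
\end{equation}
Let $p=\frac{\beta}{3(k-1)}$. Then the profile $y$ with $y_i=z_i$ and
$y_j=(1-p)z_j+px_j$ for $j\ne i$ satisfies $R(y)\le k-1-\sigma$.
\end{lemma}

\begin{proof}
Put $\lambda=(k-1)p=\beta/3$, so that $4\sigma=\lambda\beta$. Think of each
player $j\ne i$ as switching from $z_j$ to $x_j$ independently with
probability $p$. Let $P_0=(1-p)^{k-1}$ be the probability that nobody
switches, and $P_1=\lambda(1-p)^{k-2}$ the probability that exactly one
player does. Then
\[
 P_0\ge1-\lambda,\qquad \lambda(1-\lambda)\le P_1\le\lambda,\qquad
 1-P_0-P_1\le\binom{k-1}2p^2\le\frac{\lambda^2}2 .
\]

If nobody switches, the welfare is at least $1-\sigma$. If only $j$
switches, his own payoff is at least $1-\lambda\beta$. Hence
\begin{equation}\label{eq:welfare}
 U(y)\ge P_0(1-\sigma)+P_1(1-\lambda\beta)
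 \ge1-\frac{\lambda^2}2-\lambda^2\beta-P_0\sigma .
\end{equation}

Now let $a$ be a pure strategy of player $i$. If $a\notin A_i$, the event
that nobody switches gives
\[
 1-u_i(a,y_{-i})\ge P_0\lambda\beta\ge(1-\lambda)\lambda\beta .
\]
If $a\in A_i$, we use the event that exactly one player switches. That
player is uniformly distributed among the opponents, so~\eqref{eq:hyp}
gives
\[
 1-u_i(a,y_{-i})\ge P_1(\beta-\sigma)\ge(1-\lambda)\lambda\beta-P_1\sigma .
\]
Thus $1-w_i(y)\ge(1-\lambda)\lambda\beta-P_1\sigma$.
Adding~\eqref{eq:welfare}, and using $P_0+P_1\le1$ and $\beta<\frac12$, we
obtain
\[
 U(y)-w_i(y)\ge\lambda\beta-\lambda^2\bigl(\tfrac12+2\beta\bigr)-\sigma
 \ge\frac{\beta^2}3-\frac{\beta^2}6-\frac{\beta^2}{12}=\sigma .
\]
The claim follows from~\eqref{eq:R}.
\end{proof}

To find a suitable player $i$, we make the pairwise interactions
constant-sum. Define
\[
 v_{ij}(a,b)=\tfrac12\bigl(1+u_{ij}(a,b)-u_{ji}(b,a)\bigr)\in[0,1].
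\]
Then $v_{ij}(a,b)+v_{ji}(b,a)=1$, and~\eqref{eq:pair} gives
\begin{equation}\label{eq:uv}
 u_{ij}(a,b)\le v_{ij}(a,b)+\tfrac12\bigl(U(z)-1\bigr).
\end{equation}
The linear program in the next proof is the one used to solve zero-sum
polymatrix games~\cite{CCDP16}.

\begin{lemma}\label{lem:cover}
Let $A_1,\ldots,A_k\subseteq[n]$ be nonempty, let $t\ge1$ be an integer and
let $0\le\theta<1$. There are a player $i$ and strategies
$b_{j,1},\ldots,b_{j,t}\in A_j$, for each $j\ne i$, such that
\begin{equation}\label{eq:Phi}
 \sum_{a\in A_i}\;\prod_{j\ne i}\prod_{\ell=1}^t
 \bigl(\theta+(1-\theta)v_{ij}(a,b_{j,\ell})\bigr)
 \le n\Bigl(\frac{1+\theta}2\Bigr)^{(k-1)t}.
\end{equation}
For rational data they can be found deterministically, in time polynomial
in $t$ and the bit sizes of the game and of $\theta$.
\end{lemma}

\begin{proof}
Let $\mu=(\mu_1,\ldots,\mu_k)$ and $\nu=(\nu_1,\ldots,\nu_k)$ range over
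tuples of distributions on $A_1,\ldots,A_k$. Consider the linear program in
$\mu$ and $c_1,\ldots,c_k$ that minimises $\sum_ic_i$ subject to
\[
 \sum_{j\ne i}v_{ij}(a,\mu_j)\le c_i
 \qquad\text{for all $i$ and all $a\in A_i$}.
\]
Its value is $\min_\mu\max_\nu F(\nu,\mu)$, where
$F(\nu,\mu)=\sum_i\sum_{j\ne i}v_{ij}(\nu_i,\mu_j)$. The function $F$ is
bilinear and $F(\nu,\nu)=\binom k2$. By the minimax theorem, the value
equals $\max_\nu\min_\mu F(\nu,\mu)$, which is at most $\binom k2$. So an
optimal solution has $c_i\le\frac{k-1}2$ for some $i$. Fix this solution
and this $i$.

Draw the strategies $b_{j,\ell}$ independently, each from its distribution
$\mu_j$. The left-hand side of~\eqref{eq:Phi} has expectation
\[
 \sum_{a\in A_i}\Bigl(\prod_{j\ne i}
 \bigl(\theta+(1-\theta)v_{ij}(a,\mu_j)\bigr)\Bigr)^t .
\]
For each $a$, the $k-1$ factors of the inner product have arithmetic mean
at most $\frac{1+\theta}2$. By the AM--GM inequality, the expectation is at
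most the right-hand side of~\eqref{eq:Phi}.

Now fix the $b_{j,\ell}$ one at a time, never letting the conditional
expectation increase. Each conditional expectation is a sum of at most $n$
products, in which every undecided factor is replaced by its mean. It can
therefore be computed exactly in polynomial time.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $0<\beta<\frac12$ and
$t=\bigl\lceil\frac{\log n}{(k-1)(1-H(\beta))}\bigr\rceil$. Every
$k$-player game has an $\epsilon$-Nash equilibrium with
\[
 \epsilon=1-\frac1{k-\beta^2/12}
\]
in which all support sizes are at most $t+2$. For fixed rational $\beta$,
one can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Put $\sigma=\beta^2/12$ and $\theta=\beta/(1-\beta)$. We proceed as
follows.
\begin{enumerate}
\item If some pure profile has total regret at most $k-1-\sigma$, call it
$y$ and go to step 4.
\item Find $z$ and the sets $A_j$ of~\eqref{eq:A}. Apply
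Lemma~\ref{lem:cover} to obtain a player $i$ and strategies $b_{j,\ell}$.
\item For $j\ne i$, let $x_j$ be uniform on the multiset
$\{b_{j,1},\ldots,b_{j,t}\}$. Form the profile $y$ of
Lemma~\ref{lem:perturb}.
\item Apply Lemma~\ref{lem:balance} to $y$ and output the result.
\end{enumerate}
The bounds on support sizes and running time follow from the lemmas. It
remains to show that if steps 2 and 3 are reached, then they are well
defined and give $R(y)\le k-1-\sigma$.

In that case every pure profile has total regret above $k-1-\sigma$.
From~\eqref{eq:pure} we get $U(z)>1-\sigma$. From~\eqref{eq:R}, applied to
$z$, we get $w_j(z)>U(z)-\sigma$ for every $j$. Hence $U(z)<1+\sigma$. Also
$w_j(z)>1-2\sigma$, so every $A_j$ is nonempty.

Put $m=(k-1)t$. By the choice of $t$,
\[
 n\le2^{(1-H(\beta))m}=\bigl(2\beta^\beta(1-\beta)^{1-\beta}\bigr)^m .
\]
Fix $a\in A_i$ and let
$d=\sum_{j\ne i}\sum_{\ell}\bigl(1-v_{ij}(a,b_{j,\ell})\bigr)$. For
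$v\in[0,1]$, the weighted AM--GM inequality gives
$\theta^{1-v}\le\theta+(1-\theta)v$. So~\eqref{eq:Phi} implies
\[
 \theta^{d}\le n\Bigl(\frac1{2(1-\beta)}\Bigr)^m
 \le\Bigl(\frac{\beta^\beta(1-\beta)^{1-\beta}}{1-\beta}\Bigr)^m
 =\theta^{\beta m}.
\]
Since $0<\theta<1$, we have $d\ge\beta m$. Together with~\eqref{eq:uv},
this yields
\[
 \frac1{k-1}\sum_{j\ne i}u_{ij}(a,x_j)\le1-\frac dm+\frac\sigma2
 \le1-\beta+\sigma .
\]
Thus~\eqref{eq:hyp} holds, and Lemma~\ref{lem:perturb} gives
$R(y)\le k-1-\sigma$.
\end{proof}

Letting $\beta$ tend to 0 and comparing with Theorem~\ref{thm:lower}, we
obtain the sharp constant for errors that do not depend on $n$.

\begin{corollary}\label{cor:limit}
Fix $k\ge2$. As $\epsilon$ increases to $1-\frac1k$, both
$\liminf_{n\to\infty}s_k(n,\epsilon)/\log n$ and
$\limsup_{n\to\infty}s_k(n,\epsilon)/\log n$ tend to $\frac1{k-1}$.
\end{corollary}

If the margin below $1-\frac1k$ may depend on $n$, we can save a further
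$\log\log n$ in total support. The last step of the proof adapts the
argument of Szekeres and Szekeres~\cite{SS65}.

\begin{theorem}\label{thm:upper}
For all $k\ge2$ and $n\ge3$, every game has a profile with all regrets
below $1-\frac1k$ in which one player has support size at most 2 and every
player has support size at most
\[
 \frac{\log n-\log\log n}{k-1}+5 .
\]
\end{theorem}

\begin{proof}
Let $L=\log n$ and $t=\bigl\lceil\frac{L-\log L}{k-1}\bigr\rceil+1$. Then
$2^{(k-1)t}\ge2^{k-1}n/L$. Using $2^{k-1}\ge2(k-1)$ and $\log L\le1+L/2$,
we also have $2^{k-1}(t+1)\ge2(L-\log L+2)\ge L$. Hence
\begin{equation}\label{eq:t}
 n\,2^{-(k-1)t}\le t+1 .
\end{equation}
Call a profile {\em small} if some player uses a pure strategy and all
support sizes are at most $t+2$. By Lemma~\ref{lem:balance}, it suffices to
find a small profile with total regret below $k-1$. Suppose that there is
none.

Pure profiles are small. So~\eqref{eq:pure} gives $U(z)\ge1$,
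and~\eqref{eq:R} gives $w_j(z)\ge U(z)$ for every $j$. Consequently
$U(z)=1$, and the sets
\[
 A_j=\{a\in[n]:u_j(a,z_{-j})=1\}
\]
are nonempty. For $i\ne j$, say that a strategy $a\in A_i$ of player $i$
{\em beats} a strategy $b\in A_j$ of player $j$ if $u_{ij}(a,b)=1$. In that
case $u_{ji}(b,a)=0$ by~\eqref{eq:pair}. So $b$ does not beat $a$, and
$v_{ij}(a,b)=1$.

\medskip\noindent{\em Claim.} Let $i$ be any player. For each $j\ne i$, let
$T_j\subseteq A_j$ satisfy $1\le|T_j|\le t+1$. Then some $a\in A_i$ beats
every element of every $T_j$.

\medskip
Suppose the claim fails, and let $x_j$ be uniform on $T_j$. The left-hand
side of~\eqref{eq:hyp} is then below 1 for each of the finitely many
$a\in A_i$. Choose $\beta>0$ so small that, with $\sigma=\beta^2/12$,
condition~\eqref{eq:hyp} holds and no payoff of the game lies in
$[1-4\sigma,1)$. The sets $A_j$ then agree with those of~\eqref{eq:A}.
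Lemma~\ref{lem:perturb} produces a small profile with total regret below
$k-1$, contrary to our assumption. This proves the claim.

Now apply Lemma~\ref{lem:cover} with $\theta=0$, obtaining a player $i$ and
strategies $b_{j,\ell}$. Let $D$ be the set of those $a\in A_i$ that beat
all the $b_{j,\ell}$. By the claim, $D$ is nonempty. Each of its elements
contributes 1 to the sum in~\eqref{eq:Phi}, so $|D|\le t+1$
by~\eqref{eq:t}.

Fix a player $h\ne i$. Apply the claim to player $h$, with $T_i=D$ and
arbitrary singletons for any remaining players. This gives a strategy
$b\in A_h$ that beats all of $D$. Next apply the claim to player $i$, with
the sets $\{b_{j,1},\ldots,b_{j,t}\}$, after adding $b$ to the set of
player $h$. This gives a strategy $a\in D$ that beats $b$. So $a$ and $b$
beat each other, which is impossible.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove~\eqref{eq:main}. They
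also show that the worst-case total support needed to get below $1-\frac1k$
lies between $\log n-2\log\log n$ and $\log n-\log\log n+5k$.

\subsection{Solutions with Smaller Error}

We now consider an arbitrary error $\epsilon$. Define
\[
 \phi(\epsilon)=\begin{cases}
 1/(2\epsilon^2)&\text{if }0<\epsilon\le\frac23,\\[2pt]
 27(1-\epsilon)/8&\text{if }\frac23\le\epsilon<1.
 \end{cases}
\]
The ratio of $\phi(\epsilon)$ to $(1-\epsilon)/\epsilon^2$ always lies
between $\frac12$ and $\frac{27}8$.

The upper bound uses the sampling method of~\cite{A94,LMM03,BBP14}. The
difference is that, when $\epsilon$ is large, each player leaves most of
his probability on one fixed strategy and samples only the rest. The
concentration argument is Hoeffding's averaging method for
$U$-statistics~\cite{H63}.

\begin{theorem}\label{thm:sample}
For all $k\ge2$, $n\ge3$ and $0<\epsilon<1$,
\[
 s_k(n,\epsilon)\le
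 \phi(\epsilon)\Bigl(\sqrt{\ln(2kn)}+\sqrt{\ln(2k)}\Bigr)^2+3 .
\]
\end{theorem}

\begin{proof}
Let $\Lambda=(\sqrt{\ln(2kn)}+\sqrt{\ln(2k)})^2$ and
$\eta=\min\{\epsilon,\frac23\}$. Put
\[
 N=\Bigl\lfloor\frac{\Lambda}{2\eta^2}\Bigr\rfloor+1,\qquad
 t=\Bigl\lceil\frac{1-\epsilon}{1-\eta}\,N\Bigr\rceil,\qquad p=\frac tN .
\]
Then $1\le t\le N$ and $t\le\phi(\epsilon)\Lambda+2$. Since
$\eta\sqrt{2N}>\sqrt\Lambda$, we can write $\eta=\eta_1+\eta_2$ with
$\eta_1,\eta_2>0$ and
\begin{equation}\label{eq:eta}
 e^{-2N\eta_1^2}<\frac1{2kn},\qquad e^{-2N\eta_2^2}<\frac1{2k}.
\end{equation}

Fix any pure profile $z$. Consider the auxiliary game in which choosing $a$
commits player $j$ to the mixture $(1-p)z_j+pa$ in the original game. Let
$x$ be a Nash equilibrium of the auxiliary game, and put
$y_j=(1-p)z_j+px_j$. Since $p>0$, every $a$ in the support of $x_i$
satisfies $u_i(a,y_{-i})=w_i(y)$.

For each $j$, form a list $X_{j,1},\ldots,X_{j,N}$. Its first $t$ entries
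are drawn from $x_j$, all draws being independent, and its other entries
equal $z_j$. Let $\hat x_j$ be the empirical distribution of the first $t$
entries. Then $\hat y_j=(1-p)z_j+p\hat x_j$ is the empirical distribution
of the whole list, and its support size is at most $t+1$.

Fix a player $i$ and a mixed strategy $\xi$ of that player, and put
$Z=u_i(\xi,\hat y_{-i})-u_i(\xi,y_{-i})$. By independence and
multilinearity, $\E Z=0$. For a tuple $\pi=(\pi_j)_{j\ne i}$ of
permutations of $[N]$, let
\[
 F_\pi=\frac1N\sum_{\ell=1}^N
 u_i\bigl(\xi,(X_{j,\pi_j(\ell)})_{j\ne i}\bigr).
\]
The average of $F_\pi$ over all $\pi$ is $u_i(\xi,\hat y_{-i})$. So $Z$ is
the average of the variables $F_\pi-\E F_\pi$.

Hoeffding's lemma~\cite{H63} states that $\E e^{h(Y-\E Y)}\le e^{h^2/8}$
for every real $h$ and every random variable $Y$ with values in $[0,1]$.
For fixed $\pi$, the $N$ terms of $F_\pi$ use disjoint entries of the lists
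and are therefore independent. Hence
$\E e^{h(F_\pi-\E F_\pi)}\le e^{h^2/(8N)}$, and by convexity
$\E e^{hZ}\le e^{h^2/(8N)}$. Markov's inequality with $h=\pm4N\delta$ now
shows that, for $\delta>0$, each of the events $Z\ge\delta$ and
$Z\le-\delta$ has probability at most $e^{-2N\delta^2}$.

Apply the first bound, with $\delta=\eta_1$, to every player and every pure
strategy. Apply the second, with $\delta=\eta_2$, to every player $i$ and
$\xi=\hat x_i$. The latter is valid by conditioning on $\hat x_i$, which is
independent of $\hat y_{-i}$. By~\eqref{eq:eta} and a union bound, there is
an outcome in which, for all $i$,
\[
 w_i(\hat y)\le w_i(y)+\eta_1,\qquad
 u_i(\hat x_i,\hat y_{-i})\ge u_i(\hat x_i,y_{-i})-\eta_2=w_i(y)-\eta_2 .
\]
For this outcome, $r_i(\hat y)\le(1-p)+p\eta=1-p(1-\eta)\le\epsilon$ for
every $i$.
\end{proof}

The second part of the next theorem uses the random two-player game
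of~\cite{FNS07}, where the order $\epsilon^{-2}\log n$ was established. We
include a proof because we need the constant.

\begin{theorem}\label{thm:lowerall}
Fix $k\ge2$ and $0<\epsilon<1-\frac1k$. As $n\to\infty$,
\[
 s_k(n,\epsilon)\ge(1-o(1))\,(1-\epsilon)\log n .
\]
If $\epsilon<\frac12$, then also
\[
 s_k(n,\epsilon)\ge(1-o(1))\,\frac{\log n}{1-H(\frac12+\epsilon)} .
\]
\end{theorem}

\begin{proof}
Adding players who always earn 0 and affect nobody shows that
$s_k(n,\epsilon)\ge s_j(n,\epsilon)$ for $2\le j\le k$. For the first
bound, take $j=\lfloor1/(1-\epsilon)\rfloor+1$. Then $2\le j\le k$,
$\epsilon<1-\frac1j$ and $\frac1{j-1}\ge1-\epsilon$, so the bound follows
from Theorem~\ref{thm:lower}.

For the second bound we may take $k=2$. Fix
$0<c<1/(1-H(\frac12+\epsilon))$. Put $t=\lfloor c\log n\rfloor$ and
$h=\lfloor(\frac12+\epsilon)t\rfloor+1$, so that $h\le t\le n$ for large
$n$. Call a string $\xi\in\{0,1\}^t$ {\em good} if, in every nonempty
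prefix, the fraction of ones is at least $h/t$. Every string with exactly
$h$ ones has a good cyclic shift: start just after a position where the
partial sum of the numbers $\xi_\ell-h/t$ is smallest. So a uniformly
random string is good with probability
\[
 q\ge\frac1t\binom th2^{-t}=n^{-c(1-H(1/2+\epsilon))+o(1)} .
\]
By the choice of $c$, the product $qn$ is at least a fixed positive power
of $n$ when $n$ is large.

Choose the winner of each of the $n^2$ pure profiles by an independent fair
coin. We ask that, for each player and each sequence of $t$ distinct
strategies of his opponent, he has a strategy whose payoffs against that
sequence form a good string. This fails with probability at most
$2n^te^{-qn}$, which tends to 0. Fix a game in which it holds.

Consider a mixed strategy with support size at most $t$. List $t$ distinct
strategies that include its support, in order of nonincreasing probability.
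The mixed strategy is a convex combination of the uniform distributions on
the prefixes of this list. So the other player has a reply worth at least
$h/t>\frac12+\epsilon$. In any profile, one of the two players earns at
most $\frac12$. If both support sizes are at most $t$, that player has
regret greater than $\epsilon$.
\end{proof}

\begin{corollary}\label{cor:all}
Fix $k\ge2$ and $0<\epsilon<1-\frac1k$. As $n\to\infty$,
\[
 \frac{1-o(1)}{4\ln2}\;\le\;\frac{s_k(n,\epsilon)}{\phi(\epsilon)\ln n}
 \;\le\;1+o(1).
\]
Here $4\ln2<2.78$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:sample}. For
$\epsilon\ge\frac12$ we have $\phi(\epsilon)\le4(1-\epsilon)$, and we use
the first part of Theorem~\ref{thm:lowerall}. For $\epsilon<\frac12$ we use
the second part, together with
\begin{equation}\label{eq:H}
 1-H(\tfrac12+\epsilon)
 =\frac1{\ln2}\sum_{\ell\ge1}\frac{(2\epsilon)^{2\ell}}{2\ell(2\ell-1)}
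 \le4\epsilon^2 .
\end{equation}
The inequality holds because $\sum_{\ell\ge1}\frac1{2\ell(2\ell-1)}=\ln2$.
\end{proof}

The series in~\eqref{eq:H} also shows that our upper and lower bounds on
the coefficient of $\ln n$ have ratio $1+O(\epsilon^2)$ as $\epsilon\to0$.
Together with Corollary~\ref{cor:limit}, this makes the leading constant
asymptotically sharp at both ends of the interval $0<\epsilon<1-\frac1k$.

\section{Conclusions}

For a fixed number of players, the worst-case support size jumps from at
most 2 to about $\frac{\log n}{k-1}$ as soon as the error drops below
$1-\frac1k$. Games decided by pairwise comparisons are extremal for this
jump, up to lower-order terms.

Two questions remain. The first is the coefficient of $\log\log n$
in~\eqref{eq:main}. Our values 2 and 1 correspond to the bounds
of~\cite{E63} and~\cite{SS65}. The proof of Theorem~\ref{thm:lower} works
with any tournament that has property $S_m$, so a better coefficient in our
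upper bound would improve the Szekeres bound for Sch\"utte's problem. The
second is the exact leading constant of $s_k(n,\epsilon)$ for a fixed
$\epsilon$ strictly between 0 and $1-\frac1k$, where our bounds leave a
factor of less than 3.

\end{document}
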